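# A Tight Bound on the Language Dependence of Sophistication for Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sophistication* of data is the complexity of the smallest model that gives a near-optimal two-part code. Bloem, de Rooij and Adriaans showed that, for several model classes, a change of programming language can turn all the noise in a string into structure. They suggested that a second sample might be needed to tell the two apart. We determine how much further samples help. Let the data be $m$ independent $n$-bit strings from one source, let the models be all i.i.d. sources with rational probabilities, and call a code near-optimal if it is within a fixed constant of the best in this class. For the worst source and pair of languages, the effect of the language on the sophistication of a typical sample is $\Theta\big(m\log(1+2^n/(mn))\big)$ bits, for every $m$ and all large $n$. It becomes negligible per observation exactly when there are enough observations to estimate the entropy of the source.

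## 1 Introduction

A change of programming language moves the Kolmogorov complexity of a string by at most a constant. Sophistication, which is meant to count only the structural part of that complexity, has no such guarantee. Bloem, de Rooij and Adriaans [4] prove that a language can favor a universal model, so that all information counts as noise, or favor the singleton models, so that all information counts as structure. Sophistication is also unstable in its slack parameter, under logarithmic changes [16] and even constant ones [1].

These results concern a single string. In their discussion, the authors of [4] name a second sample from the same distribution as a possible remedy. There is a good reason for this hope. If a model must generate several observations independently, a universal source pays for their shared structure once per observation, and a singleton cannot generate two different observations at all. Both of the troublesome kinds of model are thus penalized. Milovanov [12] has developed algorithmic statistics in this setting, but we know of no bound on language dependence that takes the number of observations into account.

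We give matching bounds. For $m$ observations of $n$ bits each, let

$$J=J(m,n)=m\log\Big(1+\frac{2^n}{mn}\Big).$$

We use i.i.d. models and a constant slack, measured from the best such model. For every source and any two languages, the two sophistications of a typical sample differ by $O(J)$ plus a constant. Conversely, for every slack there are two languages that disagree by $\Omega(J)$ on typical samples, for every $m$ and all large $n$, with a source that depends on $m$ and $n$. This has three consequences for the worst case.

1. For $m\le 2^{(1-\delta)n}$ with fixed $\delta>0$, the language decides whether a constant fraction of the data is structure or noise. For two observations, it decides this for all but a constant number of bits.
2. The disagreement is $o(1)$ bits per observation if and only if $m$ grows faster than $2^n/n$.
3. For all $m\ge 2^n/n$, the total disagreement is $\Theta(2^n/n)$. Further observations do not reduce it.

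The threshold $2^n/n$ is the sample complexity of entropy estimation [15], and $J/m$ is the bias term in the minimax error for that problem [7, 9, 18]. The reason is that the size of a near-optimal model is the total information minus the noise. The total is invariant, so the sophistication is invariant to the extent that the amount of noise can be estimated from the data. We make this precise in Section 3.

The lower bound, in Section 4, needs more than the statistical one. A language can favor a family of models by only a constant number of bits. We must therefore find two families with very different complexities that are *both within a constant* of the best two-part code. We do this by constructing sources for which the length of the best code can be determined up to a constant. Section 5 discusses the scope of the results.

## 2 Notation

We write $\log$ for the binary logarithm and $\mathrm{TV}$ for total variation distance. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

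As in [4], a programming language is an *acceptable numbering* $\psi$ of the partial computable functions: one with computable translations to and from a fixed canonical numbering $\phi$. It comes with an enumerable set $\mathcal K_\psi$ of indices whose functions are exactly the partial computable prefix functions. For a fixed prefix encoding $i\mapsto\bar\imath$, the complexities of a string $z$ and a function $f$ are

$$K^\psi(z)=\min\{|\bar\imath y|:\psi_i(y)=z,\ i\in\mathcal K_\psi\},\qquad K^\psi(f)=\min\{K^\psi(i):\psi_i=f\}.$$

Both depend on $\psi$ only up to an additive constant [4, Lemma 3]. We omit the superscript when $\psi=\phi$. We use the coding theorem [11]: if $w\geq 0$ is lower semicomputable and has a finite sum, then $K(z)\le-\log w(z)+O_w(1)$.

A *source* is a distribution on $\{0,1\}^n$. We call these strings *symbols*, and write $A=2^n$ for their number. A *sample of shape* $(m,n)$ is a sequence $x$ of $m$ symbols, encoded so that its shape can be read off. The number of occurrences of the symbol $a$ is $N_a$.

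For a source $Q$, let $L_Q(x)=\lceil-\log Q^m(x)\rceil$. If $Q$ has rational probabilities, its *model* is the decoder of the lexicographically first prefix code with these lengths on the support of $Q^m$. We write $K^\psi(Q)$ for the complexity of this decoder, leaving $m$ implicit. Sums over models use one source for each distinct decoder.

**Definition 1 (Sophistication of a sample).** Let $\Lambda^\psi(x)=\min_Q\{K^\psi(Q)+L_Q(x)\}$. For a slack $c\ge0$, the model $Q$ is a *candidate* if $K^\psi(Q)+L_Q(x)\le\Lambda^\psi(x)+c$. The sophistication $S^{\psi,c}(x)$ is the least value of $K^\psi(Q)$ among the candidates.

This is Definition 2 of [4], with the i.i.d. models in the role of both model classes. Any index of a model reveals its shape, since we can run it on all inputs until an output appears. The coding theorem therefore gives

$$\sum_{Q\text{ of shape }(m,n)}2^{-K(Q)}=O\big(2^{-K(m,n)}\big).\tag{1}$$

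A two-part code is a description, and the uniform source is always available, so

$$K(x)-O(1)\le\Lambda(x)\le K(m,n)+mn+O(1).\tag{2}$$

Finally, consider a set of symbols with $Q$-probability $p$. Let $\mathrm{Mult}$ be the law of their counts under $Q^m$, and let $\mathrm{Poi}$ be the law of independent Poisson counts with the same means. Then

$$\mathrm{TV}(\mathrm{Mult},\mathrm{Poi})\le p,\qquad\text{and}\qquad \mathrm{Mult}\le4\,\mathrm{Poi}\ \text{ pointwise if }p\le\tfrac12.\tag{3}$$

Indeed, the two laws agree given the total count $k$. The first claim is then the bound $\mathrm{TV}(\mathrm{Bin}(m,p),\mathrm{Poi}_{mp})\le p$ of [2]. For the second, their ratio is $\mathrm{Poi}_{m(1-p)}(m-k)/\mathrm{Poi}_m(m)$, which is at most $e\sqrt2$ by Stirling's formula.

## 3 Estimating the noise

We first show that all languages approximate the same quantity: the complexity of the sample minus a computable estimate of its noise.

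**Theorem 1 (Approximate invariance).** There are a computable function $H$ and an absolute constant $C$ with the following property. For every acceptable numbering $\psi$, slack $c\ge0$ and $\varepsilon>0$, there is a constant $b$ such that for all $m,n\geq 1$ and every source $P$ on $\{0,1\}^n$,

$$\big|S^{\psi,c}(x)-\big(K(x)-H(x)\big)\big|\le C\,J(m,n)+b$$

with probability at least $1-\varepsilon$ over $x\sim P^m$.

The proof has two ingredients. The first is an estimator of $L_Q(x)$ that works for all $Q$ at once. As in [9, 18], we reduce the bias by smoothing the singularity of the logarithm. We apply the correction to the digamma estimator (see [6]), which gives a bound that holds however large $m$ is.

**Lemma 1.** There are a computable function $H_0$ and a constant $C_0$ such that for all $m,n,r\ge1$ and every source $Q$,

$$Q^m\big\{x:|L_Q(x)-H_0(x)|>C_0(J+rA^{3/4})\big\}\le2^{-r}.$$

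*Proof.* Let $\omega=n/6$ and $g(t)=\sin^2(\sqrt{\omega t})/(\omega t)$, so that $0\le g(t)\le2/(1+\omega t)$. The cosine series gives

$$\frac{1-g(t)}t=\sum_{k\ge1}\alpha_k\frac{t^{k-1}}{(k-1)!},\qquad\alpha_k=(-1)^{k+1}\frac{2^{2k+1}\omega^k(k-1)!}{(2k+2)!}.$$

Since $(2k+1)!\ge4^k(k!)^2$, we have $k|\alpha_k|\le\omega^k/k!$, and hence $\sum_kk|\alpha_k|\le e^\omega\le A^{1/4}$. With $\Psi$ the digamma function, define $h(0)=0$ and

$$h(N)=N\Big(\Psi(N)-\sum_{k\ge N}\alpha_k\Big).$$

From $\ln N-1/N\le\Psi(N)\le\ln N$ we get $|h(N)-N\ln N|\le2A^{1/4}$.

For a Poisson variable $N$ with mean $\lambda>0$ we have the standard identities $\mathbb E[Nf(N)]=\lambda\,\mathbb Ef(N+1)$ and

$$\mathbb E\,\Psi(N+1)=\ln\lambda+\int_\lambda^\infty\frac{e^{-t}}t\,dt,\qquad\Pr(N<k)=\int_\lambda^\infty\frac{e^{-t}t^{k-1}}{(k-1)!}\,dt.$$

Together they give

$$0\le\mathbb Eh(N)-\lambda\ln\lambda=\lambda\int_\lambda^\infty\frac{e^{-t}g(t)}t\,dt\le2\lambda\ln\Big(1+\frac1{\omega\lambda}\Big).\tag{4}$$

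Let $H_0(x)$ be an integer within $1$ of $(m\ln m-\sum_ah(N_a))/\ln2$. Put $\lambda_a=mQ(a)$, and ignore the symbols with $\lambda_a=0$. Since $\sum_aN_a=\sum_a\lambda_a$,

$$(L_Q(x)-H_0(x))\ln2=\sum_aZ_a+O(1),\qquad Z_a=h(N_a)-N_a\ln\lambda_a-N_a+\lambda_a.$$

Each $Z_a$ is within $2A^{1/4}$ of $N_a\ln(N_a/\lambda_a)-N_a+\lambda_a$. By Chernoff's bound, this nonnegative quantity exceeds $t$ with probability at most $2e^{-t}$, whether $N_a$ is binomial or Poisson.

Order the symbols, and cut at the first one where the cumulative probability exceeds $1/2$. That symbol has $|Z_a|=O(rA^{1/4})$ except with probability $2^{-r}/3$. The symbols before it and those after it form two groups, each of probability at most $1/2$. By (3), we may treat the counts within one group as independent Poisson variables, at the cost of a factor $4$ in probability.

In that setting, (4) and concavity give $0\le\sum\mathbb EZ_a\le2m\ln(1+A/(\omega m))=O(J)$. The variables $Z_a/A^{1/4}$ have uniformly exponential tails, so

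$$\mathbb E\,e^{\theta(Z_a-\mathbb EZ_a)}\le e^{O(\theta^2A^{1/2})}$$

whenever $|\theta|A^{1/4}$ is below a small constant. Take $|\theta|$ to be a small multiple of $A^{-3/4}$, multiply over the group, and apply Markov's inequality. This gives $|\sum(Z_a-\mathbb EZ_a)|=O(rA^{3/4})$ except with probability $2^{-r}/12$. Adding the three parts proves the lemma. $\square$

To apply this to a candidate, we need to know that the sample is nearly typical for it. This follows if the best two-part code is close to $K(x)$. Results of this kind are proved by online covering in [17], and for tuples in [12], with errors that grow with the length of the data. Our version of the covering argument has an error independent of $m$.

**Lemma 2.** For all $\varepsilon>0$, all $m,n$ and every source $P$, we have $\Lambda(x)\le K(x)+2n+O_\varepsilon(1)$ with probability at least $1-\varepsilon$ over $x\sim P^m$.

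*Proof.* We take $\varepsilon<1$ rational and bound the failure probability by $5\varepsilon$. At a cost of $\varepsilon$ in total variation, we may assume that $P$ is rational. Let $U(x)=\max_QQ^m(x)$, and let $W=\lceil C'A/\varepsilon^2\rceil$ for a large integer constant $C'$. Call $k(x)=\lceil K(x)+\log P^m(x)\rceil$ the *level* of $x$.

We first show that a typical sample has near-maximal likelihood and a level in a short interval. Bounding relative entropy by the $\chi^2$ divergence gives $\mathbb E\ln(U(x)/P^m(x))\le A$. Thus $P^m(x)\ge2^{-W}U(x)$ except with probability $\varepsilon$.

Let $k_0$ be the least integer for which $F=\{x:k(x)\le k_0\}$ has probability at least $\varepsilon$. Let $R_x(a)=(N_a+1)/(m+A)$, and put $R(y)=\mathbb E[R_x^m(y)\mid x\in F]$. Jensen's inequality and $\mathbb E[1/(N_a+1)]\le1/((m+1)P(a))$ give

$$\mathbb E\,D(P^m\|R_x^m)\le m\log\frac{m+A}{m+1}\le2A.$$

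By convexity, $D(P^m\|R)\le2A/\varepsilon$. The negative part of $\log(P^m/R)$ has expectation at most $1$. So, except with probability $\varepsilon$ over $y\sim P^m$, we have $\log(P^m(y)/R(y))\le3A/\varepsilon^2$. The coding theorem gives

$$2^{-K(y)}=\Omega\Big(\sum_x2^{-K(x)}R_x^m(y)\Big)=\Omega\big(\varepsilon2^{-k_0}R(y)\big),$$

where $x$ ranges over the samples with the shape of $y$. It follows that $k_0\le k(y)<k_0+W$ except with probability $2\varepsilon$.

We now select models by a procedure that depends only on $\varepsilon$. It visits every triple $(m,Q,k)$ infinitely often, where $Q$ is a rational source and $k$ an integer. Let $K_t$ be the approximation of $K$ from above at time $t$. On each visit, form the set $E$ of samples $x$ of the corresponding shape such that

- (a) $2^{-k}Q^m(x)\le2^{-K_t(x)}$;
- (b) $Q^m(x)\ge2^{-W}U(x)$;
- (c) $Q^m(x)>2Q'^m(x)$ for every previously selected triple $(m,Q',k)$ of this shape.

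If $Q^m(E)\ge\varepsilon/W$, select the triple and charge $2^{-k}Q^m(x)$ to each $x\in E$.

By (c), successive charges to $x$ for a fixed $k$ more than double. Their sum is therefore at most $2\min\{2^{-K(x)},2^{-k}U(x)\}$. By (a) and (b), charges occur only when $2^{-k}U(x)\le2^{W-K(x)}$. Summing over $k$, the total charge to $x$ is at most $(2W+6)2^{-K(x)}$.

Each selection charges at least $2^{-k}\varepsilon/W$. Hence the weights $2^{-k}\varepsilon/(W(2W+6))$ of all selected triples, of all shapes, sum to at most $1$. The coding theorem gives $K(Q)\le k+2n+O_\varepsilon(1)$ for every selected triple.

Finally, take $Q=P$ and any $k$. Consider the samples that satisfy (a) in the limit, satisfy (b), and satisfy (c) with respect to all triples ever selected. Their probability is below $\varepsilon/W$: otherwise $(m,P,k)$ would be selected, and no sample would satisfy (c). Take a union over the $W$ likely levels. Except with probability $4\varepsilon$, some selected triple $(m,Q,k(x))$ has $Q^m(x)\ge P^m(x)/2$. For this triple, $K(Q)+L_Q(x)\le K(x)+2n+O_\varepsilon(1)$. $\square$

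We can now prove Theorem 1.

*Proof.* For $m<A^{4/5}$, put $H(x)=0$. Here $J=\Omega(mn)$, so (2) proves the claim. For $m\ge A^{4/5}$, put $H=H_0$. Since $J$ increases with $m$, we then have $J=\Omega(nA^{4/5})$.

Let $w_r$ be an integer, computed from $m,n,r$, that exceeds the error bound of Lemma 1 by at most $2$. We claim that every model $Q$ with $Q^m(x)>0$ satisfies

$$|L_Q(x)-H_0(x)|>w_r\quad\Longrightarrow\quad K(x)\le K(Q)+L_Q(x)-r+2\log r+O(1).\tag{5}$$

For each index $i$ and integer $r\geq 1$, enumerate the inputs $y$ for which $x=\phi_i(y)$ is a sample with $\big||y|-H_0(x)\big|>w_r$. Stop before the sum of $2^{-|y|}$ exceeds $2^{-r}$. For each such input, give $x$ the weight $2^{r-K(i)-|y|}/r^2$. These weights are lower semicomputable and have a finite total. If $\phi_i$ is a model, Lemma 1 ensures that the enumeration is never stopped. The coding theorem now gives (5).

Suppose $x$ satisfies the conclusion of Lemma 2. By (2) and invariance, every candidate $Q$ under $\psi$ has

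$$|K(Q)+L_Q(x)-K(x)|\le2n+O_{\psi,c,\varepsilon}(1).$$

Take $r=4n+b'$, for a large enough $b'=b'(\psi,c,\varepsilon)$. The conclusion of (5) then fails, so $|L_Q(x)-H(x)|\le w_r$. Thus every candidate has

$$|K^\psi(Q)-(K(x)-H(x))|\le O\big(J+(n+b')A^{3/4}\big)+O_{\psi,c,\varepsilon}(1).$$

Since $b'A^{3/4}\le A^{4/5}+(b')^{16}$, the theorem follows. $\square$

## 4 Two ways to fit a sample

We now show that the order of the error in Theorem 1 cannot be reduced, even if $K(x)-H(x)$ is replaced by an arbitrary function of the sample.

**Theorem 2 (Language dependence).** There are constants $\gamma>0$ and $n_0$ with the following property. For every slack $c\ge0$ there are acceptable numberings $\psi^0,\psi^1$ such that, for all $n\ge n_0$ and all $m\ge1$, some rational source $P$ on $\{0,1\}^n$ gives

$$S^{\psi^1,c}(x)-S^{\psi^0,c}(x)\ge\gamma\,J(m,n)$$

with probability at least $0.9$ over $x\sim P^m$. For $m\le2^{n/5}$, we can take $P$ uniform, and with the same probability

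$$S^{\psi^0,c}(x)=K(m,n)+O(1),\qquad S^{\psi^1,c}(x)\ge m(n-2\log m-5).$$

Each numbering will favor one family of models. A *codebook* is a computable map that assigns to each shape a finite list of pairs $(Q_j,\ell_j)$. Here the $Q_j$ are rational sources, and the integer lengths $\ell_j$ satisfy $\sum_j2^{-\ell_j}\le1$. The codebook *$b$-fits* a sample $x$ of shape $(m,n)$ if

$$K(m,n)+\ell_j+L_{Q_j}(x)\le\Lambda(x)+b\quad\text{for some }j.$$

The next lemma is the construction of [4, Lemma 2], in the form we need.

**Lemma 3.** For every codebook and all $b,c\geq 0$ there is an acceptable numbering $\psi$ with the following property. Whenever the codebook $b$-fits $x$, we have $S^{\psi,c}(x)=|\bar0|+K(m,n)+\ell_j$ for some entry $j$ in the list for the shape of $x$.

*Proof.* Define a prefix function $F$ as follows. It reads a $\phi$-description of $(m,n)$, then a codeword of length $\ell_j$ identifying an entry, and returns a $\phi$-index of the model of $Q_j$. Given $d$, choose an increasing map $\tau$ into the positive integers, computable from $d$, such that $|\overline{\tau(i)}|\ge|\bar\imath|+d$. Let

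$$\psi_0=\tau\circ F,\qquad\psi_{\tau(i)}=\phi_i,\qquad\mathcal K_\psi=\{0\}\cup\tau(\mathcal K_\phi),$$

and let all other indices denote the empty function. This numbering is acceptable. If the codebook $b$-fits $x$, then $\Lambda^\psi(x)\le\Lambda(x)+b+|\bar0|$.

The domain of $\psi_0$ is empty or infinite, so every $\psi$-index of a model $Q$ has the form $\tau(i)$. A $\psi$-description of this index that does not begin with $\bar0$ has length at least

$$K(\tau(i))+d\ge K(Q)+d-2\log d-O(1).$$

For large $d$, this is too long to be the shortest description of a candidate. Hence the shortest description of any candidate consists of $\bar0$, a description of $(m,n)$, and a codeword. By minimality, its middle part has length $K(m,n)$. $\square$

It remains to find two codebooks whose lengths are $\Omega(J)$ apart, and which both $O(1)$-fit most samples from some source. We leave the lists empty for $n<n_0$, and otherwise distinguish two cases.

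### 4.1 Few observations

Let $m\le2^{n/5}$, and let $P$ be uniform. The first list contains only $P$, with length $0$.

The second list describes the observations as points on a polynomial curve. Put $t=\lceil2\log m\rceil+4$, so that $t\le n/2$ for $n\ge50$. Split each symbol into a head of $t$ bits and a tail of $n-t$ bits. Regard both as elements of the field of order $2^{n-t}$, padding the head with zeros. For each polynomial of degree less than $m$, include the uniform source on the $2^t$ symbols whose tail is the value of the polynomial at their head. Give each entry the length $m(n-t)$.

With probability at least $31/32$, the $m$ heads are distinct, and interpolation gives an entry with $L_{Q_j}(x)=mt$. Both lists then achieve $\ell_j+L_{Q_j}(x)=mn$.

By (1), the sum of $2^{-\Lambda(x)}$ over all samples of this shape is $O(2^{-K(m,n)})$. So $\Lambda(x)\ge K(m,n)+mn-O(1)$ with probability at least $31/32$. Both codebooks therefore $O(1)$-fit $x$ with probability at least $15/16$. Their lengths differ by $m(n-t)\ge mn/2\ge J/4$.

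### 4.2 Many observations

Now let $m>2^{n/5}$. All estimates below hold for sufficiently large $n$, uniformly in $m$. Put

$$\varepsilon=10^{-3},\qquad s=\min\{m,A\},\qquad\rho=\varepsilon s/A,\qquad u=\ln(1/\rho),\qquad\sigma=u\sqrt s.$$

We have $s>2^{n/5}$, $1\le u=O(n)$ and $J\ge s/n$. Thus $\sigma\le s$ and $\sigma=o(J)$.

Reserve a quarter of the symbols as the *main block*, another quarter as the *ballast*, and one further symbol as the *filler*. The main block will create the gap between the two codebooks. The ballast will force an overhead on every model, large enough that both codebooks are optimal up to a constant.

Let $\lambda$ be a vector of nonnegative intensities, one for each symbol of the two blocks, and write $|\lambda|$ for their sum. If $|\lambda|\le m$, let $Q_\lambda(a)=\lambda_a/m$, with the remaining probability on the filler. Let $\mathrm{Poi}_\lambda$ be the law of independent Poisson counts $N=(N_a)$ with these means, and write $|N|$ for the total count. For any source $Q$, let $\mathrm{Mult}_Q(N)$ be the probability that a sample has counts $N$ on the two blocks and otherwise consists of filler.

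We use two priors $\Pi_0,\Pi_1$ on $\lambda$, both with independent coordinates.

- On the ballast, $\lambda_a$ is $0$, $1$ or $2$, with probabilities $1-2\rho$, $\rho$ and $\rho$.
- On the main block, $\lambda_a$ has the law $\pi_i$ given by Lemma 6 in the appendix. It lies in $[0,n]$ and has mean at most $\rho$.

Let $\Pr_i$ be the joint law of $\lambda\sim\Pi_i$ and $N\sim\mathrm{Poi}_\lambda$. Let $M$ be the product distribution on count vectors in which each coordinate has the average of its laws under $\Pr_0$ and $\Pr_1$. Define

$$\iota(\lambda,N)=\ln\frac{\mathrm{Poi}_\lambda(N)}{M(N)},\qquad I_i=\mathbb E_i\,\iota.$$

Summing the bounds of Lemmas 6 and 7 over the coordinates gives

$$\mathrm{TV}\big(\Pr\nolimits_i(N\in\cdot),M\big)\le\varepsilon,\qquad I_1-I_0=\Omega(J),\qquad\mathrm{Var}_i\,\iota=O(A\rho u^2)=O(\sigma^2).\tag{6}$$

For the variance on the main block, we apply Lemma 7 to $(\pi_0+\pi_1)/2$, which costs a factor $2$.

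We build the codebooks by random coding. The method, and the overhead $\log\sigma$, are familiar from channel simulation [8, 10, 14].

**Lemma 4.** There is a constant $C$ for which we can compute, from $m$ and $n$, two codebook lists with the following properties. Every length in the second exceeds every length in the first by more than $J/C$. For each list, with $M$-probability greater than $1-16\varepsilon$, some entry satisfies

$$2^{-\ell_j}\,\mathrm{Mult}_{Q_j}(N)>\frac{M(N)}{C\sigma}.\tag{7}$$

*Proof.* Fix $i\in\{0,1\}$. Let $E$ be the set of pairs $(\lambda,N)$ with

$$|\iota(\lambda,N)-I_i|\le C_1\sigma,\qquad|\lambda|\le2\varepsilon m,\qquad\mathrm{Mult}_{Q_\lambda}(N)\ge\tfrac12\mathrm{Poi}_\lambda(N).$$

By (6), the first condition fails with probability at most $\varepsilon$ if $C_1$ is a large constant. The same holds for the second, since $|\lambda|$ has mean at most $\varepsilon m$ and variance at most $n\varepsilon m$. Given the second, (3) shows that the third fails with probability at most $4\varepsilon$. So $\Pr_i(E)\ge1-6\varepsilon$.

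Let $q(N)$ be the $\Pr_i$-probability that $E$ occurs and the count vector is $N$. The set $Y=\{N:q(N)<M(N)/2\}$ satisfies $M(Y)/2\le M(Y)-q(Y)\le7\varepsilon$.

Draw $\lambda^{(j)}\sim\Pi_i$ independently for $1\le j\le20e^{I_i+C_1\sigma}$. Say that $j$ *serves* $N$ if $(\lambda^{(j)},N)\in E$ and $j\le20e^{\iota(\lambda^{(j)},N)}$. For $N\notin Y$, the probabilities of these independent events sum to

$$\mathbb E_{\lambda\sim\Pi_i}\big[\mathbf 1_E\lfloor20e^\iota\rfloor\big]\ge20\,\frac{q(N)}{M(N)}-1\ge9.$$

So $N$ is unserved with probability at most $e^{-9}<\varepsilon$. Fix a draw for which the unserved vectors have $M$-probability at most $15\varepsilon$.

Discard the entries with $|\lambda^{(j)}|>2\varepsilon m$. For the others, put $Q_j=Q_{\lambda^{(j)}}$ and

$$\ell_j=\Big\lceil\log\big(C_2\,\sigma\max\{j,e^{I_i-C_1\sigma}\}\big)\Big\rceil.$$

The reciprocals of these maxima sum to $O(\sigma)$, so Kraft's inequality holds for a large constant $C_2$. If $j$ serves $N$, its maximum is at most $20e^{\iota(\lambda^{(j)},N)}$, which gives (7). Also $\ell_j=I_i\log e+O(\sigma)$, so (6) and $\sigma=o(J)$ give the gap between the lists.

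The required properties involve only the finitely many $N$ with $|N|\le m$. Apart from Kraft's inequality, which is decidable, they are strict inequalities between computable reals. A search therefore finds suitable lists. $\square$

We must now rule out any substantially better model, including those unrelated to our priors. The bound below improves on Markov's inequality by a factor $\sigma$. Deriving such a factor from anti-concentration is a device from coding theory [13]. The ballast makes it available for every source at once.

**Lemma 5.** There is a set $G$ of count vectors with $M(G)\ge1-\varepsilon$ such that, for every source $Q$ and every $z>0$,

$$M\{N\in G:\mathrm{Mult}_Q(N)\ge zM(N)\}=O\Big(\frac1{z\sigma}\Big).$$

*Proof.* Put $w=\varepsilon s$. Let $G$ contain the vectors with $|N|\le m/2$, with total count at most $w$ on the ballast, and with at least $w/10$ ballast counts equal to $2$. Under $M$, the means of these three quantities are at most $\varepsilon m$, exactly $3w/4$, and $(e^{-1}/2+2e^{-2})w/4>0.11w$. Their variances are $O(ns)$, so Chebyshev's inequality gives $M(G)\ge1-\varepsilon$.

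Let $p$ be the $Q$-probability of the two blocks. Rescale it to $\min\{p,1/2\}$, and put all remaining probability on the filler. This does not decrease $\mathrm{Mult}_Q(N)$ when $|N|\le m/2$. By (3), there is thus a vector $\lambda$ with $\mathrm{Mult}_Q\le4\,\mathrm{Poi}_\lambda$ on $G$. We will show that for every $\lambda$ and $t$,

$$\mathrm{Poi}_\lambda\{N\in G:\ t\le\iota(\lambda,N)\le t+1\}=O(1/\sigma).\tag{8}$$

Since $M=e^{-\iota}\,\mathrm{Poi}_\lambda$ wherever $\iota$ is finite, the lemma then follows by summing over $t=\ln(z/4)+j$ for integers $j\ge0$.

Call a ballast symbol *moderate* if $1/100\le\lambda_a\le100$. If the ballast intensities sum to more than $2w$, Chebyshev's inequality gives $\mathrm{Poi}_\lambda(G)=O(1/s)$. Suppose instead that they sum to at most $2w$, and that fewer than $w/40$ symbols are moderate. Every other ballast symbol has count $2$ with probability at most $\lambda_a/200$. The number of ballast counts equal to $2$ then has mean and variance at most $w/20$, and again $\mathrm{Poi}_\lambda(G)=O(1/s)$. As $\sigma\le s$, both cases give (8).

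We may therefore assume that $\Omega(s)$ symbols are moderate. Under $\mathrm{Poi}_\lambda$, the variable $\iota$ is a sum of independent terms $\iota_a(N_a)$. On the ballast, $\iota_a(k)=k\ln\lambda_a-\lambda_a-\ln\beta_k$, where

$$\beta_0=1-2\rho+\rho(e^{-1}+e^{-2}),\qquad\beta_k=\rho e^{-2}(e+2^k)\quad(k\ge1).$$

Let $d_k=\iota_a(k+1)-\iota_a(k)$ for a moderate symbol $a$. The differences of these increments do not depend on $\lambda_a$:

$$\Delta_1=d_0-d_1=\ln\frac{\beta_0\beta_2}{\beta_1^2}\in[u,u+1],\qquad\Delta_2=d_1-d_2=\ln\frac{(e+2)(e+8)}{(e+4)^2}\in[0.1,0.2].$$

Write $\|\cdot\|$ for the distance to $2\pi\mathbb Z$. A moderate symbol takes each of the counts $0,1,2,3$ with probability $\Omega(1)$. Its term therefore has a characteristic function $\chi_a$ with

$$1-|\chi_a(\theta)|^2=\Omega\Big(\sum_{k=0}^2\big(1-\cos(\theta d_k)\big)\Big)=\Omega\big(\|\theta\Delta_1\|^2+\|\theta\Delta_2\|^2\big).$$

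Multiplying over the moderate symbols bounds the characteristic function $\chi$ of $\iota$:

$$|\chi(\theta)|\le e^{-\Omega(su^2\theta^2)}\ \text{ for }|\theta|\le\pi/\Delta_1,\qquad|\chi(\theta)|\le e^{-\Omega(s/u^2)}\ \text{ for }\pi/\Delta_1\le|\theta|\le1.$$

Esseen's inequality [5] states that a real random variable with characteristic function $\chi$ lies in any given unit interval with probability $O(\int_{-1}^1|\chi|)$. Here the integral is $O(1/\sigma)+2e^{-\Omega(s/u^2)}=O(1/\sigma)$, because $s>2^{n/5}$ and $u=O(n)$. This proves (8). $\square$

Theorem 2 now follows.

*Proof.* Let $m>2^{n/5}$. Consider the samples that have counts $N$ on the two blocks and otherwise consist of filler, and let $B(N)$ be their number. Each such sample $x$ has $Q^m(x)=\mathrm{Mult}_Q(N)/B(N)$. Put

$$T(N)=K(m,n)+\log\frac{\sigma B(N)}{M(N)}.$$

If $\Lambda(x)<T(N)-b$, then some model $Q$ satisfies

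$$\mathrm{Mult}_Q(N)>2^{K(Q)-K(m,n)+b}\,M(N)/\sigma.$$

By Lemma 5 and (1), the vectors $N\in G$ for which this happens have $M$-probability $O(2^{-b})$. Choose an absolute constant $b$ that makes this at most $\varepsilon$.

On the other hand, an entry satisfying (7) has $K(m,n)+\ell_j+L_{Q_j}(x)\le T(N)+O(1)$. So both codebooks $O(1)$-fit $x$ whenever $N$ lies in a certain set $V$ with $M(V)\ge1-34\varepsilon$.

Under $\Pr_0$, the event that $N\in V$ and $|\lambda|\le2\varepsilon m$ has probability at least $1-36\varepsilon$. Hence some $\lambda$ in the support of $\Pi_0$ has $|\lambda|\le2\varepsilon m$ and $\mathrm{Poi}_\lambda(V)\ge1-36\varepsilon$. Take $P=Q_\lambda$. By (3), both codebooks $O(1)$-fit a sample from $P$ with probability at least $1-38\varepsilon>0.9$.

Complete the two codebooks with the lists of Section 4.1 for $m\le2^{n/5}$, and apply Lemma 3 to each. On every sample that both fit, the difference between the two sophistications is a length from the second list minus a length from the first. This is $\Omega(J)$, and for $m\le2^{n/5}$ the lengths are $0$ and $m(n-\lceil2\log m\rceil-4)$. $\square$

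### 4.3 Other variants

Some definitions measure the slack from $K(x)$ rather than from the best model in the class [4, 16]. For that variant, the proof of Theorem 1 does not need Lemma 2. Its bound holds for every individual sample that has a candidate.

With constant slack, however, typical samples need not have one. For the samples of Section 4.2, the coding theorem gives $K(x)\le K(m,n)+\log(B(N)/M(N))+O(1)$. With probability at least $0.9$, we therefore have

$$\Lambda(x)\ge K(x)+\log\sigma-O(1)\ge K(x)+n/10-O(1).$$

This is why Definition 1 compares models within the class. It also shows that the linear dependence on $n$ in Lemma 2 is necessary.

## 5 Discussion and conclusion

The failure of invariance found in [4] does not depend on having a single observation. With few observations, interpolating polynomials take over the role of the singletons. With many, the ambiguity comes from sources that produce indistinguishable samples but have different entropies. Theorem 1 shows that, for typical independent samples, no other mechanism can produce an ambiguity of larger order.

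Two features of the lower bound should be kept in mind. First, for large $m$ the source depends on $m$. There is thus no conflict with the consistency of two-part codes for a fixed source as the sample grows [3]. Second, as in [4], the numberings are chosen after the slack. We have not determined whether tuning the slack to each numbering can improve on Theorem 1.

Within these limits, repeated observation gives sophistication a definite but restricted objective meaning. For i.i.d. models it is the complexity of the sample minus an estimate of its noise, and the worst-case uncertainty in that estimate is, up to a constant factor, the amount that the choice of language decides.

## A Appendix

The first lemma is an explicit version of the moment-matching construction of Wu and Yang [18], including their change of measure to control the mean. We use the parameters of Section 4.2.

**Lemma 6 (Matching priors).** For large $n$ and $m>2^{n/5}$, we can compute distributions $\pi_0,\pi_1$ on finitely many rationals in $[0,n]$, with a common mean $0<\mu\le\rho$, such that the following holds. Let $M_i$ be the law of a Poisson count $N$ with intensity $\lambda\sim\pi_i$. Put $\bar M=(M_0+M_1)/2$ and $\iota=\ln(\mathrm{Poi}_\lambda(N)/\bar M(N))$. Then

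$$\mathrm{TV}(M_0,M_1)=O(n/A^2),\qquad\mathbb E_1\iota-\mathbb E_0\iota=\Omega(J/A).$$

*Proof.* Put $\kappa=1/(24n)$, $\mu=\min\{\rho,\kappa/2\}$ and $\eta=\mu/\kappa\le1/2$. Take the nodes $\mathcal T=\{2\}\cup\{j^2:1\le j\le2n\}$, and let

$$l_t=\prod_{t'\in\mathcal T\setminus\{t\}}\frac{t'-\eta}{t'-t}$$

be the Lagrange weights for interpolation at $\eta$. Replacing each numerator by $t'$ gives

$$|l_{j^2}|\le\frac2{|j^2-2|}\cdot\frac{2\,((2n)!)^2}{(2n-j)!\,(2n+j)!}\le\frac4{|j^2-2|}.$$

Since $\sum_tl_t=1$, it follows that $\sum_t|l_t|=O(1)$. We can therefore write the signed measure $\delta_\eta-\sum_tl_t\delta_t$ as $Z(\nu_0-\nu_1)$. Here $\nu_0,\nu_1$ are probability distributions, $1\le Z=O(1)$, and $\nu_0(\eta)=1/Z$. The moments of $\nu_0$ and $\nu_1$ agree up to degree $2n$.

The error of interpolating $t\mapsto1/(t+v)$ at $\eta$ is $\frac1{\eta+v}\prod_{t\in\mathcal T}\frac{t-\eta}{t+v}$. Using $-\ln t=\int_0^\infty\big(\frac1{t+v}-\frac1{1+v}\big)dv$, we obtain

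$$\int\ln t\,d(\nu_1-\nu_0)=\frac1Z\int_0^\infty\frac1{\eta+v}\prod_{t\in\mathcal T}\frac{t-\eta}{t+v}\,dv=\Omega\big(\ln(1+1/\eta)\big).$$

For the last step, restrict the integral to $v\le1$. There the product is $\Omega(1)$, since every factor is at least $1/4$ and $\sum_{t\in\mathcal T}1/t=O(1)$.

Let $\pi_i$ put probability $\nu_i(t)\eta/t$ on the intensity $\kappa t$, and the remaining probability on $0$. Both distributions have mean $\mu$ and support in $[0,n/6]$, and their moments agree up to degree $2n+1$. Moreover,

$$\mathbb E_1[\lambda\ln\lambda]-\mathbb E_0[\lambda\ln\lambda]=\Omega\big(\mu\ln(1+\kappa/\mu)\big)=\Omega(J/A).$$

If $\mu=\kappa/2$, the last step holds because $J=O(A/n)$. Otherwise $\rho<\kappa/2<\varepsilon$, so $\mu=\varepsilon m/A$ and $\kappa/\mu\ge A/(mn)$.

Expanding $e^{-\lambda}$ in the Poisson probabilities and cancelling the matched moments gives

$$\sum_k(k+1)|M_1(k)-M_0(k)|\le\sum_{j>2n}(j+1)\frac{(n/3)^j}{j!}\le\sum_{j>2n}(j+1)2^{-j}=\frac{2n+3}{A^2}.\tag{9}$$

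This proves the first claim. For the second, write

$$\mathbb E_i\iota=\mathbb E_i[\lambda\ln\lambda]-\mu-\sum_kM_i(k)\ln\big(k!\,\bar M(k)\big).$$

The prior $\pi_0$ has an atom of size $1/Z$ at $\mu\ge2^{-n}$, so $\Omega(\mu^k)\le k!\,\bar M(k)\le n^k$. The logarithms in the sum are thus $O(n(k+1))$ in absolute value. By (9), the sums for $i=0$ and $i=1$ differ by $O(n^2/A^2)=o(J/A)$. $\square$

**Lemma 7 (Variance).** Let $\lambda\ge0$ have a finitely supported distribution with mean $0<\mu\le e^{-2}$. Let $N$ be Poisson with intensity $\lambda$, let $M$ be the law of $N$, and put $\iota=\ln(\mathrm{Poi}_\lambda(N)/M(N))$. Then $\mathbb E\,\iota^2=O(\mu\ln^2(1/\mu))$.

*Proof.* Since $e^{-\mu}\le M(0)\le1$, we have $-\lambda\le\iota\le\mu$ when $N=0$. This case contributes at most $\mathbb E[e^{-\lambda}\lambda^2]+\mu^2\le2\mu$.

The case $N\ge1$, $\iota<0$ contributes at most $\Pr(N\ge1)\le\mu$, because $\mathrm{Poi}_\lambda(N)=e^\iota M(N)$ and $e^\iota\iota^2\le1$.

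In the remaining case, $0\le\iota\le\ln(1/M(N))$. The function $v\ln^2(1/v)$ increases on $(0,e^{-2}]$, so for $k\ge1$,

$$M(k)\ln^2\frac1{M(k)}\le\Big(M(k)+\frac\mu{k^3}\Big)\ln^2\frac{k^3}\mu=O\Big(\big(kM(k)+\mu k^{-2}\big)\ln^2\frac1\mu\Big).$$

Summing over $k$ and using $\sum_kkM(k)=\mu$ completes the proof. $\square$
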